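# One Error Bound for Every Query: Dimension-Free Stability of Conditioning for Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Amortized inference is trained with a loss that averages over observations, and is then used at a single observation. Existing ways of passing from the average to the single observation assume that the conditional law varies regularly with the observation. We show that convexity can replace this assumption. Consider two mixtures of $K$ log-concave densities on $\mathbb R^d\times\mathbb R^r$ whose components have Lipschitz marginals on $\mathbb R^r$. If their total variation distance is $\varepsilon$, then their conditionals are within $C\varepsilon^{1/(r+1)}$ at every query where the marginal is bounded below. The exponent is optimal, and $C$ depends neither on the state dimension $d$ nor on any regularity of the conditionals. The result extends to heavy-tailed convex measures and to log-concave measures on Banach spaces. For Gaussian mixtures, the exponent improves to one.

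## 1 Introduction

Let $\rho$ be a joint density of a state $x\in\mathbb R^d$ and a query $y\in\mathbb R^r$. Tsimpos, Calvello, Belhadji, and Nelsen [17] propose to learn the operator
$$\Psi^\star\colon(\rho,y)\mapsto\rho(\cdot\mid y)$$
once for a whole class of densities. Their theory uses two kinds of stability estimate. The first holds at every query, but requires the joint densities to be close in the supremum norm on a compact domain. The second requires only $L^1$ closeness and covers Gaussian mixtures on the whole space, but integrates the error over the queries.

This raises a question. *On the mixture classes used for amortized conditioning, does the $L^1$ error control each individual query, and what does this cost as the state dimension grows?*

The usual argument moves from the given query to a nearby one where the error is typical. That argument is unavailable here: even for a single log-concave density, conditionals at nearby queries can be almost mutually singular (Example 5.1). We prove that, nevertheless, *every query is controlled, and the state dimension costs nothing*.

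**Contributions.**

- **Sharp stability.** On finite mixtures of convex measures with $\alpha$-Hölder component marginals, conditioning is Hölder continuous in total variation with the optimal exponent $\alpha/(r+\alpha)$. The constant is explicit and independent of $d$.
- **Lipschitz stability.** For Gaussian mixtures the exponent is one, with no assumption on separation, weights, or the condition numbers of the joint covariances.
- **Consequences for learning.** An averaged error bound for the conditional kernel yields a bound at every query. We also obtain guarantees from samples and for infinite-dimensional states.
- **A slice inequality.** The $L^1$ norm of one slice of a signed mixture is bounded by the norms of finitely many nearby slices, up to an error that involves only the marginals.

**Significance and related work.**

*Stability of conditioning.* The supremum-norm estimates in [17, Lemma 4.1 and Corollary 4.5] depend on the size or the Hölder norm of the joint density, which can grow exponentially with $d$. The integrated estimate is [17, Lemma 4.3]. Bayesian well-posedness theory [15, 16] compares posteriors through their priors and their likelihoods at the given observation. We assume only that the joint laws are close.

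*From averaged to pointwise error.* The closest result is that of Altekrüger, Hagemann, and Steidl [1, Theorem 5]. They turn an averaged Wasserstein error $\varepsilon$ into a pointwise error $C\varepsilon^{1/(r+1)}$, where $C$ depends on the Lipschitz constants in $y$ of both conditional laws. Our last step, averaging over a ball, follows theirs. We remove both Lipschitz hypotheses and work in total variation. In exchange we assume convexity of the components, which they do not need. The single-observation bound in [11] also assumes regularity in the observation. The survey [3, Section 3.2.2] points out the gap between joint and pointwise guarantees, and [13] analyzes averaged conditional errors.

*Convexity.* For one log-concave component in a fixed dimension, qualitative continuity at interior queries follows from [8]. Our proof borrows two tools. The first is localization [10, 12], in the form with several constraints due to Fradelizi and Guédon [9]. The second is the classical annihilation of ridge functions by directional differences; see [14]. To our knowledge, the slice inequality obtained by combining them is new.

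**Organization.** Section 2 defines the operators and the mixture classes. Section 3 states the main results, and Section 4 states the inequalities behind them. Section 5 gives examples, and Section 6 lists open questions. Proofs are in the appendices.

## 2 Formulation

Fix integers $d,r\ge1$ and $\alpha\in(0,1]$. Set
$$\theta=\frac{\alpha}{r+\alpha},\qquad [m]_\alpha=\sup_{y\ne y'}\frac{|m(y)-m(y')|}{|y-y'|^\alpha}.$$
The norm $\|\cdot\|_1$ integrates over all free variables, and $\omega_r$ is the volume of the unit ball of $\mathbb R^r$.

### 2.1 The conditioning operators

The marginal of $\rho$ is $m_\rho(y)=\int\rho(x,y)\,dx$. Following [17], the *in-context* and *kernel* conditioning operators are
$$\Psi^\star(\rho,y)=\frac{\rho(\cdot,y)}{m_\rho(y)},\qquad \mathcal G^\star(\rho)(x,y)=\frac{\rho(x,y)}{m_\rho(y)},$$
defined where $m_\rho(y)>0$. We call $\rho(\cdot,y)$ the *slice* of $\rho$ at $y$.

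### 2.2 The mixture classes

**Definition 2.1 (Hyperbolic density).** A probability density on $\mathbb R^n$ is *hyperbolic* if it equals $V^{-n}$ for a convex, lower semicontinuous $V\colon\mathbb R^n\to(0,\infty]$.

These are the densities of Borell's convex measures [5, 6]; the name follows [4]. They include all log-concave densities and all multivariate Student and Cauchy densities. We always use the version in the definition, so that every slice is defined.

**Definition 2.2 (Hyperbolic mixtures).** The class $\mathcal M^\alpha_{K,L}$ consists of the convex combinations $\rho=\sum_{i=1}^Kw_ip_i$ of hyperbolic densities on $\mathbb R^d\times\mathbb R^r$ such that
$$\sum_{i=1}^Kw_i[m_{p_i}]_\alpha\le L.\tag{1}$$

Condition (1) concerns only functions on $\mathbb R^r$. The joint density may be discontinuous and need not have a finite mean.

**Definition 2.3 (Gaussian queries).** The class $\mathcal N_{K,\sigma}$ consists of the mixtures of $K$ densities $g_i(y)f_i(x-A_iy)$. Here $g_i$ is Gaussian with covariance at least $\sigma^2I$, the density $f_i$ on $\mathbb R^d$ is arbitrary, and $A_i$ is any matrix.

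This class contains every mixture of $K$ nondegenerate Gaussians whose query covariances are at least $\sigma^2I$.

## 3 Main results

The results of this section are proved in Appendix B.

### 3.1 Hyperbolic mixtures

**Theorem 3.1 (Stability at every query).** Let $C_r=4608+\omega_r^{-1}$. For all $\rho,\rho'\in\mathcal M^\alpha_{K,L}$,
$$\sup_{y\in\mathbb R^r}\|\rho(\cdot,y)-\rho'(\cdot,y)\|_1\le C_rK^34^KL^{1-\theta}\|\rho-\rho'\|_1^\theta.\tag{2}$$
Consequently, if $m_\rho(y)\ge\delta>0$ and $m_{\rho'}(y)>0$, then
$$\|\Psi^\star(\rho,y)-\Psi^\star(\rho',y)\|_1\le\frac{2C_rK^34^KL^{1-\theta}}{\delta}\,\|\rho-\rho'\|_1^\theta.$$

With no state variable, (2) would be the elementary interpolation inequality between $L^1$ and $C^{0,\alpha}$ on $\mathbb R^r$. The theorem says that it survives the addition of any number of state variables, although regularity is assumed only for the marginals. It also shows that the slices of $\rho$ do not depend on the representation chosen in Definition 2.2.

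**Proposition 3.2 (Optimality).** Suppose that $K\ge2$, or that $K=1$ and $\alpha=1$. There are $L,\delta,c>0$, depending only on $r$ and $\alpha$, and densities $\rho,\rho_h\in\mathcal M^\alpha_{K,L}$ with log-concave components, such that the following holds as $h\downarrow0$. Both marginals are at least $\delta$ at the origin, $0<\|\rho-\rho_h\|_1\to0$, and
$$\|\Psi^\star(\rho,0)-\Psi^\star(\rho_h,0)\|_1\ge c\|\rho-\rho_h\|_1^\theta.$$

### 3.2 Gaussian mixtures

The experiments in [17] use Gaussian mixtures. For these, no loss in the exponent occurs.

**Theorem 3.3 (Lipschitz stability).** There is a constant $C_K$, depending only on $K$, such that all $\rho,\rho'\in\mathcal N_{K,\sigma}$ and all $y\in\mathbb R^r$ satisfy
$$\|\Psi^\star(\rho,y)-\Psi^\star(\rho',y)\|_1\le\frac{C_K}{\omega_r\sigma^r m_\rho(y)}\|\rho-\rho'\|_1.$$

Hence all conditionals can be estimated simultaneously at the rate of joint density estimation.

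**Corollary 3.4 (Conditioning from samples).** Let $\rho\in\mathcal N_{K,\sigma}$ be an unknown mixture of $K$ Gaussians. From $\widetilde O_{K,r}\big(d^2/(\sigma^r\delta\varepsilon)^2\big)$ independent samples, one can construct $\hat\rho$ such that, with probability at least $0.99$,
$$\sup_{y:\,m_\rho(y)\ge\delta}\|\Psi^\star(\rho,y)-\Psi^\star(\hat\rho,y)\|_1\le\varepsilon.$$

The tilde hides logarithmic factors. We make no claim about running time.

### 3.3 From kernel to in-context approximation

**Corollary 3.5 (The kernel loss controls each query).** Let $B\subset\mathbb R^r$ be bounded and open, and let $E\subset B$ be compact. Let $\mathcal S$ consist of the mixtures in Definition 2.2 that have log-concave components and satisfy $m_\rho\ge\delta$ on $B$. For all $\rho,\rho'\in\mathcal S$,
$$\sup_{y\in E}\|\Psi^\star(\rho,y)-\Psi^\star(\rho',y)\|_1\le C\|\mathcal G^\star(\rho)-\mathcal G^\star(\rho')\|_{L^1(\mathbb R^d\times B)}^\theta,$$
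where $C$ depends only on $K,L,\alpha,r,\delta,B,E$.

The norm on the right is the one in which [17, Corollary 3.12] approximates $\mathcal G^\star$. Suppose that a neural operator has error at most $\varepsilon$ in this norm at some $\rho\in\mathcal S$. Fit its output to accuracy $\varepsilon$ by any kernel in $\mathcal G^\star(\mathcal S)$. The fitted kernel then has error at most $C(2\varepsilon)^\theta$ at every query in $E$.

### 3.4 Infinite-dimensional states

A Borel probability measure on a separable Banach space is log-concave if all its finite-dimensional continuous linear images are log-concave, possibly degenerate. Write $\|\cdot\|_{\rm TV}$ for the total variation norm, normalized to agree with $\|\cdot\|_1$ on densities.

**Corollary 3.6 (No joint density is needed).** Let $\mathbb X$ be a separable Banach space. Let $\mu,\mu'$ be mixtures of $K$ log-concave measures on $\mathbb X\times\mathbb R^r$ whose component marginals on $\mathbb R^r$ have densities satisfying (1). For almost every $y$,
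$$\|m_\mu(y)\mu(\cdot\mid y)-m_{\mu'}(y)\mu'(\cdot\mid y)\|_{\rm TV}\le C_rK^34^KL^{1-\theta}\|\mu-\mu'\|_{\rm TV}^\theta.$$

This allows noiseless linear observations of a function-valued state. For this class, it answers the question in [17, Section 6] about conditioning singular measures.

## 4 Slice inequalities

For a function $F$ on $\mathbb R^d\times\mathbb R^r$, write $\Delta_F(y)=\|F(\cdot,y)\|_1$. The results of this section are proved in Appendix C.

### 4.1 The dimension-free inequality

**Theorem 4.1 (Slice inequality).** Let $F=\sum_{i=1}^Nc_ip_i$, where the $c_i$ are real and the $p_i$ are hyperbolic densities. Suppose that $\Lambda=\sum_i|c_i|[m_{p_i}]_\alpha$ is finite. For all $y,s\in\mathbb R^r$,
$$\Delta_F(y)\le\sum_{j=1}^N\binom Nj\Delta_F(y+js)+288N^32^N\Lambda|s|^\alpha.\tag{3}$$

The function $\Delta_F$ can have arbitrarily narrow dips, where components of opposite signs cross quickly. Inequality (3) rules out narrow isolated peaks. The proof uses only increments of the marginals from the point $y$, so the seminorms in $\Lambda$ may be replaced by their pointwise versions at $y$.

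There are three ingredients. The first handles components that move by translation, at arbitrary speeds. Write $\tau_vf=f(\cdot-v)$.

**Lemma 4.2 (Translating components).** Let $u(j)=\sum_{i=1}^N\tau_{jv_i}f_i$, with $f_i\in L^1(\mathbb R^n)$ and $v_i\in\mathbb R^n$. Then
$$\|u(0)\|_1\le\sum_{j=1}^N\binom Nj\|u(j)\|_1.$$

The second says that, in bounded dimension, slices whose mass varies slowly are nearly translates of each other.

**Lemma 4.3 (Approximation by translations).** Let $n\ge0$ and $q=U^{-(n+1)}$, where $U\colon\mathbb R^n\times[-1,1]\to(0,\infty]$ is convex. Assume that each $q(\cdot,t)$ is upper semicontinuous with compact support. Put $a(t)=\int q(x,t)\,dx$, and assume $a(\pm1)\ge\frac23a(0)>0$. Then some $v\in\mathbb R^n$ satisfies
$$\|q(\cdot,t)-\tau_{tv}q(\cdot,0)\|_1\le9(n+1)^2\,t\,a(0)\qquad(0\le t\le1).$$

The constant here must grow with $n$, by Example 5.1. However, a counterexample to (3) can be certified by at most $2N+1$ integral inequalities. The third ingredient moves any such counterexample to dimension at most $2N+1$. It is a form of the localization theorem of [9], and we include a short proof along the same lines.

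**Lemma 4.4 (Localization).** Let $g_1,\dots,g_k$ be continuous integrable functions on $\mathbb R^d$ with positive integrals. There are a compact convex set $\Omega$ of dimension $n\le\min(k,d)$ and an upper semicontinuous concave $\phi\colon\Omega\to[0,\infty)$ such that
$$\int_\Omega g_l\,\phi^{d-n}>0\qquad(1\le l\le k).$$
The integrals use Lebesgue measure on the affine hull of $\Omega$, and $\phi\equiv1$ if $n=d$.

### 4.2 Gaussian weights

For Gaussian queries, weighted differences remove the error term in (3).

**Lemma 4.5 (Gaussian weights).** For each $N$ there are finite $J_N$ and $B_N$ with the following property. Let
$$u(t)=\sum_{i=1}^Ne^{b_it-\lambda_it^2}\tau_{tv_i}f_i,$$
where $b_i\in\mathbb R$, $|\lambda_i|\le1$, $v_i\in\mathbb R^d$, and $f_i\in L^1(\mathbb R^d)$. Then
$$\|u(0)\|_1\le B_N\sum_{j\in\mathbb Z,\ 0<|j|\le J_N}\|u(j)\|_1.$$

## 5 Examples

**Example 5.1 (No uniform continuity in the query).** For $d\ge2$ and $r=1$, consider the log-concave density
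$$p(x,y)\propto e^{-\sqrt d\,y}\,\mathbf 1\{0\le x_l\le y\text{ for all }l\}.$$
Its marginal is the Gamma density with shape $d+1$ and rate $\sqrt d$. Fourier inversion gives
$$[m_p]_1\le\frac1{2\pi}\int_{\mathbb R}|\xi|(1+\xi^2/d)^{-(d+1)/2}d\xi=\frac d{\pi(d-1)}<1,$$
and Stirling's formula gives $m_p(\sqrt d)\to(2\pi)^{-1/2}$. Thus Theorem 3.1 applies near $y=\sqrt d$, uniformly in $d$.

The conditional at $y$ is uniform on $[0,y]^d$. The conditionals at $\sqrt d$ and $\sqrt d+t$ therefore share mass at most $(1+t/\sqrt d)^{-d}$, even after an arbitrary translation. This tends to zero already for $t=d^{-1/4}$.

**Example 5.2 (The number of components matters).** Let $Y,Z$ be standard normal and let $W$ be uniform on $\{1/K,2/K,\dots,1\}$, all independent. Let $\rho^\pm$ be the density of $(\eta(Z\pm1)+WY,\,Y)$. These are Gaussian mixtures whose component marginals are all standard normal. Their conditionals at $0$ are $N(\pm\eta,\eta^2)$, at $L^1$ distance greater than one.

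Replacing $W$ by a uniform variable on $[0,1]$ changes each joint density by at most $\mathbb E|Y|/(K\eta)$ in $L^1$. After this replacement, the conditionals at $y$ are translates by $2\eta$ of a law convolved with the uniform law on an interval of length $|y|$. Hence
$$\|\rho^+-\rho^-\|_1\le\frac2{K\eta}+\mathbb E\min\Big(2,\frac{4\eta}{|Y|}\Big).$$
For $\eta=K^{-1/2}$, this is $O(K^{-1/2}\log K)$. So the constants in Theorems 3.1 and 3.3 must grow at least like a power of $K$.

The version with continuous $W$ has a Gaussian marginal and log-concave conditionals. Letting $\eta\to0$ shows that convexity of each slice cannot replace joint convexity.

## 6 Discussion

For finite mixtures of convex measures, regularity of the component marginals suffices to pass from joint accuracy to accuracy at each query. We have determined the best exponent and shown that the constant is independent of the state dimension. We have not determined its best dependence on the number of components.

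**Open questions.**

1. *Dependence on $K$.* Can the constants be polynomial in $K$? Our bound is exponential in Theorem 3.1 and of tower type in Theorem 3.3, while Example 5.2 gives only a polynomial lower bound.
2. *Smoother marginals.* What is the best exponent for log-concave mixtures whose component marginals have bounded second derivatives?
3. *Computation.* Can the fitting step after Corollary 3.5 be carried out efficiently, for instance by an output layer?

## Appendix A. Notation and background

We regard $\mathbb R^0$ as a point of unit mass. We use the following facts.

**(F1) Growth.** If $V^{-n}$ is a hyperbolic density, then $V(z)\ge c(1+|z|)$ for some $c>0$. Indeed, its high sublevel sets are convex with positive finite volume, and hence bounded. Convexity gives linear growth, and lower semicontinuity gives a positive minimum.

**(F2) Marginals [6, 7].** Marginals of log-concave functions are log-concave. If $U(x,t)$ is convex with values in $(0,\infty]$ and $x\in\mathbb R^n$, then
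$$t\mapsto\Big(\int U(x,t)^{-(n+1)}dx\Big)^{-1}$$
is convex. This is the Borell–Brascamp–Lieb inequality with exponent $-1/(n+1)$.

**(F3) Concave measures [5, 6].** A probability measure $\nu$ on $\mathbb R^d$ is $1/d$-concave if
$$\nu((1-t)A_0+tA_1)^{1/d}\ge(1-t)\nu(A_0)^{1/d}+t\nu(A_1)^{1/d}$$
for $t\in[0,1]$ and all compact sets $A_0,A_1$ of positive measure. For compactly supported $\nu$, this holds exactly when its support is convex, of some dimension $n$, and $\nu$ has a density there proportional to $\phi^{d-n}$ with $\phi\ge0$ concave. We may take $\phi$ upper semicontinuous. The class is weakly closed, as one sees by applying the inequality to closed neighborhoods of $A_0,A_1$ and using the portmanteau theorem.

**(F4) Density estimation [2].** Any mixture of $K$ Gaussians on $\mathbb R^n$ can be estimated to $L^1$ error $\eta$, with probability at least $0.99$, from $\widetilde O(Kn^2/\eta^2)$ samples.

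## Appendix B. Proofs for Section 3: Main results

**Proof of Theorem 3.1.** Average (3) over $|s|\le h$ and substitute $y'=y+js$ in the $j$th term. This gives
$$\Delta_F(y)\le2^N\bigg(\frac1{\omega_rh^r}\int_{|y'-y|\le Nh}\Delta_F(y')\,dy'+288N^3\Lambda h^\alpha\bigg).\tag{4}$$
For $F=\rho-\rho'$ we have $N=2K$ and $\Lambda\le2L$. The choice $h=(\|F\|_1/L)^{1/(r+\alpha)}$ yields (2). If $\|F\|_1=0$, let $h\to0$ instead.

Since $|m_\rho(y)-m_{\rho'}(y)|\le\Delta_F(y)$, the triangle inequality gives
$$\|\Psi^\star(\rho,y)-\Psi^\star(\rho',y)\|_1\le\frac{2\Delta_F(y)}{m_\rho(y)}.\tag{5}$$
This proves the second assertion. ∎

**Proof of Proposition 3.2.** It suffices to take $d=1$, because independent Gaussian coordinates can be appended. Let $g(y)=c_re^{-|y|}$ be a probability density, and set $\rho(x,y)=\mathbf 1_{[0,1]}(x)g(y)$.

For $K=1$ and $\alpha=1$, define the log-concave density
$$\rho_h(x,y)=Z_h^{-1}c_r\mathbf 1_{[0,1]}(x)e^{-\max(|y|,hx)}.$$
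The function $\rho-Z_h\rho_h$ lies between $0$ and $c_rh$ and vanishes for $|y|>h$. Thus
$$\|\rho-\rho_h\|_1\le2(1-Z_h)\le2c_r\omega_rh^{r+1}.$$
Also $[m_{\rho_h}]_1\le c_r/Z_h$. The conditional at $0$ is proportional to $e^{-hx}$ on $[0,1]$, and its $L^1$ distance from the uniform density is $h/4+O(h^2)$.

For $K\ge2$, put $w=h^{r+\alpha}$ and
$$\rho_h(x,y)=(1-w)\rho(x,y)+w\mathbf 1_{[2,3]}(x)h^{-r}g(y/h).$$
Condition (1) holds with $L=2[g]_\alpha$, and $\|\rho-\rho_h\|_1=2h^{r+\alpha}$. The conditional at $0$ gives mass $h^\alpha/(1-w+h^\alpha)$ to $[2,3]$.

In both cases $m_{\rho_h}(0)\to c_r$, and the claim follows. ∎

**Proof of Theorem 3.3.** Put $F=\rho-\rho'$ and let $|s|\le\sigma$. If $g$ is Gaussian with covariance $\Sigma\succeq\sigma^2I$, then $g(y+ts)=g(y)e^{bt-\lambda t^2}$, where $\lambda=s^\top\Sigma^{-1}s/2\in[0,1/2]$. Hence $u(t)=F(\cdot,y+ts)$ has the form in Lemma 4.5, with $N=2K$ and $v_i=A_is$. Averaging that lemma over $|s|\le\sigma$ gives
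$$\Delta_F(y)\le\frac{2J_{2K}B_{2K}}{\omega_r\sigma^r}\|F\|_1.$$
Now apply (5). ∎

**Proof of Corollary 3.4.** Apply (F4) with $\eta=\omega_r\sigma^r\delta\varepsilon/(3C_K)$. Fix a sequence that is $L^1$-dense among the Gaussian mixtures in $\mathcal N_{K,\sigma}$. Let $\hat\rho$ be its first member within $2\eta$ of the estimate, or its first member if there is none. When the estimate succeeds, $\|\rho-\hat\rho\|_1\le3\eta$. Theorem 3.3 finishes the proof. ∎

**Proof of Corollary 3.5.** Consider
$$F=\rho\,m_{\rho'}-\rho'm_\rho=\sum_{i,j}w_iw'_j\big(p_im_{p'_j}-p'_jm_{p_i}\big).$$
Each of the $2K^2$ products is upper semicontinuous, and is log-concave by (F2). If a product has integral zero, then its continuous marginal vanishes everywhere, so we discard it. The others are multiples of hyperbolic densities.

Averaging over a unit ball gives $\|m_p\|_\infty\le\omega_r^{-1}+[m_p]_\alpha$. Put $M=\omega_r^{-1}+L$. Then $\sum_iw_i\|m_{p_i}\|_\infty\le M$, and the same holds for $\rho'$. The product rule for Hölder seminorms gives $\Lambda\le4ML$. For $y\in B$,
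$$\Delta_F(y)=m_\rho(y)m_{\rho'}(y)\|\Psi^\star(\rho,y)-\Psi^\star(\rho',y)\|_1,$$
and the prefactor lies in $[\delta^2,M^2]$.

Let $e\le2|B|$ be the distance between the two kernels. Fix $h_0>0$ with $2K^2h_0<\operatorname{dist}(E,B^c)$. For $y\in E$ and $h\le h_0$, inequality (4) bounds the conditional error by $C(eh^{-r}+h^\alpha)$. Take $h=h_0\big(e/(2|B|)\big)^{1/(r+\alpha)}$, or let $h\to0$ if $e=0$. ∎

**Proof of Corollary 3.6.** Choose a sequence of continuous linear functionals generating the Borel $\sigma$-algebra of $\mathbb X$, and let $\pi_n$ collect the first $n$. Apply the random map
$$(X,Y)\mapsto(\pi_nX+Z/k,\,Y),$$
where $Z$ is an independent standard Gaussian vector. This does not increase total variation distance. Each component acquires a log-concave density $p$, which we take upper semicontinuous.

The marginal $m_p$ agrees almost everywhere with the given continuous marginal. It is log-concave, and is upper semicontinuous by (F1) and Fatou's lemma. Such a function is continuous off the boundary of its support. At a boundary point, it equals its limit along a segment from the interior. So the two marginals agree everywhere, and (2) applies.

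For almost every $y$, simultaneously for all $n$ and $k$, the difference of the two slices is the density of
$$(\pi_n)_\#\big(m_\mu(y)\mu(\cdot\mid y)-m_{\mu'}(y)\mu'(\cdot\mid y)\big)*N(0,k^{-2}I).$$
Let $k\to\infty$, using weak lower semicontinuity of the total variation norm. Then let $n\to\infty$. By martingale convergence, the norms of the projections increase to the norm of the signed measure on $\mathbb X$. ∎

## Appendix C. Proofs for Section 4: Slice inequalities

### C.1 Proofs for Subsection 4.1: The dimension-free inequality

**Proof of Theorem 4.1.** We use Lemmas 4.2–4.4, which are proved afterwards. Assume that $s\ne0$, and ignore indices with $c_i=0$.

*Step 1. Restrict to a line and remove the light components.* Put
$$q_i(x,t)=|c_i|p_i(x,y+ts),\qquad a_i(t)=\int q_i(x,t)\,dx,\qquad \ell_i=|c_i|[m_{p_i}]_\alpha|s|^\alpha.$$
Then $\ell_i>0$ and $|a_i(t)-a_i(0)|\le\ell_i|t|^\alpha$. Define
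$$R_i=\big(a_i(0)/(4\ell_i)\big)^{1/\alpha},\qquad I=\{i:R_i\ge N\}.$$
For $i\notin I$ and $0\le j\le N$, we have $a_i(j)\le5N\ell_i$. For $i\in I$, we have
$$a_i(t)\ge\tfrac34a_i(0)>0\quad(|t|\le R_i),\qquad a_i(0)/R_i=4\ell_iR_i^{\alpha-1}\le4\ell_i.\tag{6}$$

Let $u=\sum_{i\in I}\operatorname{sign}(c_i)q_i$ and $\Gamma=72N^32^N$. It suffices to prove
$$\|u(\cdot,0)\|_1\le\sum_{j=1}^N\binom Nj\|u(\cdot,j)\|_1+\Gamma\sum_{i\in I}\frac{a_i(0)}{R_i}.\tag{7}$$
Indeed, the last term is at most $4\Gamma\sum_{i\in I}\ell_i$. Restoring the other components costs at most $5N2^N\sum_{i\notin I}\ell_i$. The total is at most $4\Gamma\Lambda|s|^\alpha$, as required in (3).

*Step 2. Express failure through continuous functions.* Suppose that (7) fails. By this and (6), the following functions on $\mathbb R^d$ have strictly positive integrals:
$$g_0=|u(\cdot,0)|-\sum_{j=1}^N\binom Nj|u(\cdot,j)|-\Gamma\sum_{i\in I}\frac{q_i(\cdot,0)}{R_i},$$
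$$g_i^\pm=q_i(\cdot,\pm R_i)-\tfrac23q_i(\cdot,0)\qquad(i\in I).$$
There are at most $2N+1$ of them. From now on, the numbers $R_i$ are held fixed.

Write $p_i=V_i^{-(d+r)}$. Then $q_i=U_i^{-(d+1)}$, where $U_i$ is a positive multiple of $V_i(x,y+ts)^{(d+r)/(d+1)}$. The last exponent is at least one. So $U_i$ is convex and lower semicontinuous, and $U_i\ge c(1+|x|)$ by (F1).

For $\lambda\ge c$ and $|t|\le R_i$, set
$$U_i^\lambda(x,t)=\inf_z\{U_i(z,t)+\lambda|x-z|\}.$$
This function is finite because $a_i(t)>0$. It is jointly convex, Lipschitz in $x$, and at least $c(1+|x|)$. It increases to $U_i$ as $\lambda\to\infty$.

Since $(1+|x|)^{-(d+1)}$ is integrable, dominated convergence shows that all the integrals above stay positive when $U_i$ is replaced by $U_i^\lambda$ with $\lambda$ large. Make this replacement. The functions $g_0$ and $g_i^\pm$ are now continuous, and each $q_i$ is positive.

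*Step 3. Localize.* Lemma 4.4 gives $\Omega$ and $\phi$, in dimension $n\le2N+1$, for which all these functions have positive weighted integrals. Identify the affine hull of $\Omega$ with $\mathbb R^n$, and put
$$\tilde q_i(x,t)=q_i(x,t)\phi(x)^{d-n}\mathbf 1_\Omega(x),\qquad\tilde a_i(t)=\int_{\mathbb R^n}\tilde q_i(x,t)\,dx.$$
Let $\beta=(d+1)/(n+1)\ge1$. Then $\tilde q_i=\tilde U_i^{-(n+1)}$, where $\tilde U_i=U_i^\beta\phi^{1-\beta}$ when $x\in\Omega$ and $\phi(x)>0$, and $\tilde U_i=\infty$ otherwise.

The function $(a,b)\mapsto b(a/b)^\beta$ on $(0,\infty)^2$ is the perspective of a convex function. It is therefore convex, and it is nondecreasing in $a$ and nonincreasing in $b$. Hence $\tilde U_i$ is convex. The slices of $\tilde q_i$ are upper semicontinuous and compactly supported. The inequalities for $g_i^\pm$ give $\tilde a_i(\pm R_i)>\frac23\tilde a_i(0)>0$.

*Step 4. Compare with translations.* Apply Lemma 4.3 to $\tilde q_i(x,R_it)$. Since $9(n+1)^2\le144N^2$ and $R_i\ge N$, there is $v_i\in\mathbb R^n$ with
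$$\|\tilde q_i(\cdot,j)-\tau_{jv_i}\tilde q_i(\cdot,0)\|_1\le144N^2\,j\,\frac{\tilde a_i(0)}{R_i}\qquad(0\le j\le N).$$
Apply Lemma 4.2 with $f_i=\operatorname{sign}(c_i)\tilde q_i(\cdot,0)$ for $i\in I$, and with $f_i=0$ otherwise. Write $\tilde u=\sum_{i\in I}\operatorname{sign}(c_i)\tilde q_i$. Using $\sum_jj\binom Nj=N2^{N-1}$, we obtain
$$\|\tilde u(\cdot,0)\|_1\le\sum_{j=1}^N\binom Nj\|\tilde u(\cdot,j)\|_1+\Gamma\sum_{i\in I}\frac{\tilde a_i(0)}{R_i}.$$
This says that $\int_\Omega g_0\phi^{d-n}\le0$, contrary to Step 3. ∎

**Proof of Lemma 4.2.** For $S\subseteq\{1,\dots,N\}$, put $v_S=\sum_{l\in S}v_l$. Translations commute, so
$$\sum_S(-1)^{|S|}\tau_{-v_S}u(|S|)=\sum_{i=1}^N\prod_{l=1}^N(\mathrm{Id}-\tau_{v_i-v_l})f_i=0.$$
The last equality holds because the factor with $l=i$ vanishes. Isolate the term $S=\emptyset$ and use that translations preserve the $L^1$ norm. ∎

**Proof of Lemma 4.3.** Normalize so that $a(0)=1$. By (F2), the function $1/a$ is convex. Since $1/a(-1)\le3/2$,
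$$a(t)\le(1-t/2)^{-1}\le1+t\qquad(0\le t\le1).\tag{8}$$

Let $x_0$ and $x_1$ minimize $U(\cdot,0)$ and $U(\cdot,1)$, with minimum values $b_0$ and $b_1$. Set $v=x_1-x_0$, and replace $U(x,t)$ by $U(x+x_0+tv,t)$. Both minima are now at the origin, and we must bound $\|q(\cdot,t)-q(\cdot,0)\|_1$.

We first compare $b_0$ and $b_1$. Convexity gives
$$U(x/4,1/4)\le\tfrac34b_0+\tfrac14U(x,1)\le\tfrac14(1+3b_0/b_1)U(x,1).$$
Raise this to the power $-(n+1)$ and integrate. By (8),
$$\tfrac87\ge a(1/4)\ge4(1+3b_0/b_1)^{-(n+1)}a(1)\ge\tfrac83(1+3b_0/b_1)^{-(n+1)}.$$
Hence $3(n+1)b_0/b_1\ge\log(7/3)>3/4$, and so $b_1\le4(n+1)b_0$.

Now let $0\le t<1$ and $z=x/(1-t)$. Convexity gives
$$U(x,t)\le(1-t)U(z,0)+tb_1\le\big(1+4(n+1)t\big)U(z,0),$$
$$U(x,0)\le(1-t)U(z,0)+tb_0\le U(z,0).$$
Consequently,
$$\int\min\{q(x,t),q(x,0)\}\,dx\ge\frac{(1-t)^n}{(1+4(n+1)t)^{n+1}}\ge1-nt-4(n+1)^2t.$$
Together with (8) and the identity $|a-b|=a+b-2\min(a,b)$, this yields
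$$\|q(\cdot,t)-q(\cdot,0)\|_1\le\big(1+2n+8(n+1)^2\big)t\le9(n+1)^2t.$$
For $t=1$, the norm is at most $a(1)+a(0)\le3$. ∎

**Proof of Lemma 4.4.** Choose a closed ball $Q$ on which every $g_l$ has positive integral. Let $\mathcal P$ be the set of $1/d$-concave probability measures on $Q$ that give each $g_l$ the same mean as the uniform measure on $Q$. By (F3), this set is nonempty and weakly compact.

Take a dense sequence $(f_j)$ in the unit ball of $C(Q)$. The functional
$$\Phi(\nu)=\sum_j2^{-j}\Big(\int f_j\,d\nu\Big)^2$$
is weakly continuous and strictly convex on probability measures. Let $\nu$ maximize it on $\mathcal P$. By (F3), it remains to show that the support of $\nu$ has dimension $n\le k$.

Suppose that $n\ge k+1$, and identify the affine hull of the support with $\mathbb R^n$. Put $g_0=1$. The map
$$S^n\ni(\zeta_0,\zeta)\mapsto\Big(\int\operatorname{sign}(\zeta_0+\zeta\cdot x)\,g_l(x)\,d\nu(x)\Big)_{l=0}^k$$
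is odd. It is continuous because $\nu$ has a density. By the Borsuk–Ulam theorem, it has a zero.

The corresponding hyperplane bisects the mass of $\nu$ and each integral $\int g_l\,d\nu$. The normalized restrictions $\nu_\pm$ to its two sides are therefore distinct members of $\mathcal P$, with $\nu=(\nu_++\nu_-)/2$. Strict convexity gives $\Phi(\nu)<\max\Phi(\nu_\pm)$, a contradiction. ∎

### C.2 Proof for Subsection 4.2: Gaussian weights

**Proof of Lemma 4.5.** Call a sequence $e^{bt-\lambda t^2}\tau_{tv}f$, indexed by $t\in\mathbb Z$, a *term of type* $\lambda$. For any nonzero integer $h$, this term is annihilated by the operator
$$(Dz)(t)=z(t)-e^{-bh+\lambda(2th+h^2)}\tau_{-hv}z(t+h).$$
Applied to another term $e^{b't-\lambda't^2}\tau_{tv'}f'$, the operator subtracts
$$e^{(b'+2(\lambda-\lambda')h)t-\lambda't^2}\,\tau_{tv'}\Big[e^{(b'-b)h+(\lambda-\lambda')h^2}\tau_{h(v'-v)}f'\Big].$$
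Thus $D$ turns a term of type $\lambda'$ into at most two terms of type $\lambda'$. If $\lambda'=\lambda$, the two combine into one.

Eliminate the types one at a time. If there are $n$ terms at the start of a round, then at most $n$ operators remove the chosen type, and at most $n2^n$ terms remain. There are at most $N$ rounds. Hence $D_M\cdots D_1u=0$, with $M$ bounded in terms of $N$ alone.

For the $k$th operator take $h_k=\pm2^k$. Choose the sign so that $bh_k\ge0$ for the term being removed. Every nonempty subset sum of the $h_k$ is nonzero and has absolute value at most $J=2^{M+1}$.

Expand $(D_M\cdots D_1u)(0)=0$. The empty subset contributes $u(0)$. Each other subset contributes a translate of some $u(j)$ with $0<|j|\le J$. Its coefficient is, up to sign, a product of at most $M$ exponential factors, each at most $e^{3J^2}$. Therefore
$$\|u(0)\|_1\le2^Me^{3MJ^2}\sum_{0<|j|\le J}\|u(j)\|_1.$$
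Replacing $M$ by its upper bound in terms of $N$ gives $J_N$ and $B_N$. ∎
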